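\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dimH}{\dim_{\mathrm H}}
\newcommand{\udim}{\overline{\dim}_{\mathrm B}}
\renewcommand{\Pr}{\operatorname{P}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\rank}{rank}

\title{Sharp Limits of Matrix Completion\\ for Self-Similar Factors}
\author{Claude}
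\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riegler, Stotz, and B\"olcskei bounded the number of measurements needed to recover a random rank-$r$ matrix $\X=\X_1^\T\X_2\in\R^{m\times n}$ in two ways: by the dimension of the manifold of rank-$r$ matrices, and by the total dimension of the factors. We prove a matching lower bound for a class of singular distributions. Let the entries of the factors be independent, nonconstant, and self-similar with one common contraction ratio, of dimension $d_1$ in $\X_1$ and $d_2$ in $\X_2$. We show that, for all $r\le\min\{m,n\}$, the dimension of $\X$ is exactly $D=\min\{(d_1m+d_2n)r,(m+n-r)r\}$. With $k<D$ measurements, every decoder fails with probability one, for almost all general and almost all rank-one measurement matrices. Every H\"older continuous decoder, however small its exponent, fails with probability one for all measurement matrices. In the other direction, if $m=n$ and $d_1+d_2\le1$, then $\lceil(d_1+d_2)r\rceil$ entries per row and a single generic rank-one measurement determine $\X$ almost surely. The proofs rest on a dimension formula for arbitrary polynomial functions of such entries.
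\end{abstract}

\section{Introduction}
A low-rank matrix is often modeled as a product of two random factors. Structure in the factors can lower the number of observations needed to identify the product. This paper asks by how much.

To state the problem, let $r\le\min\{m,n\}$ and let $\X_1\in\R^{r\times m}$ and $\X_2\in\R^{r\times n}$ be random. We wish to recover $\X=\X_1^\T\X_2$ from
\[
\cA(\X)=(\langle A_1,\X\rangle,\dots,\langle A_k,\X\rangle)\in\R^k ,
\]
where the $A_i\in\R^{m\times n}$ are the measurement matrices.

Building on \cite{wuve}, Riegler, Stotz, and B\"olcskei \cite{rsb} showed that error probability $\eps$ is achievable as soon as $k$ exceeds the lower Minkowski dimension of a set that contains $\X$ with probability $1-\eps$. This holds for Lebesgue almost all (a.a.) $A_i$, and for a.a.\ rank-one $A_i=a_ib_i^\T$. They estimated this dimension in two ways. It is at most $(m+n-r)r$ by \cite[Lem.~1]{rsb}, and the argument in \cite[Ex.~1]{rsb} bounds it by the sum of the dimensions of the factors. For independent entries of dimension $d_i$ in $\X_i$, this gives the sufficient condition $k>D$, where
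\begin{equation}\label{eq:D}
D=\min\{(d_1m+d_2n)r,\ (m+n-r)r\}.
\end{equation}
The bound looks wasteful. Replacing $(\X_1,\X_2)$ by $(P\X_1,P^{-\T}\X_2)$, with $P$ invertible, leaves $\X$ unchanged, and the first term in \eqref{eq:D} makes no allowance for these $r^2$ parameters. For $d_1=d_2=d$, conditioning on an $r\times r$ block of $\X_1$ gives only the lower bound $d(m+n-r)r$ on the dimension of $\X$.

The achievability results were extended to Hausdorff dimension and to H\"older continuous decoders in \cite{rksb}. Less is known about converses. Specially chosen measurements can recover some sources from fewer numbers than their dimension, and the converse for all measurement matrices in \cite{abdkr} assumes an analytic source. For a.a.\ general $A_i$, zero-error recovery is impossible below the Hausdorff dimension \cite[Prop.~1.4]{bgs}, but this leaves the dimension of $\X$ to be found.

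That is a problem about nonlinear images of fractal measures. Hochman and Shmerkin \cite{hs} treat self-similar measures with dense rotations, which independent entries do not have. Real-valued images, including arithmetic products, are studied in \cite{barany,by}. Hochman \cite{hochman} treats typical members of parametrized families of self-similar measures. The recent theorem \cite[Thm.~1.2]{cswz} allows projections drawn from a fractal distribution, provided that it does not concentrate near a Schubert cycle. For $r\ge2$, the derivatives of the matrix product violate this condition, because their kernels all meet the fixed subspace of perturbations of the first rows of the factors.

\emph{Contributions:} We consider independent, nonconstant, self-similar entries with a common contraction ratio, such as Cantor distributed entries. We show that $\X$ has dimension exactly $D$ (Theorem~\ref{th:dim}). The ambiguity of the factorization therefore saves nothing until the dimension of the manifold is reached. For $k<D$ we prove two strong converses: one for a.a.\ measurement matrices and all decoders, and one for all measurement matrices and all H\"older decoders (Theorem~\ref{th:conv}). The main tool is a formula for the dimension of every vector-valued polynomial function of such entries (Theorem~\ref{th:poly}). It also gives the dimension of every set of entries of $\X$, and it shows that for square $\X$ all measurements but one can be plain entries, at the price of fewer than $r^2+n$ additional ones (Section~\ref{sec:entries}). We use a theorem of Hochman \cite{hochman} and the local entropy averages of \cite{hs}.

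\emph{Notation:} Random vectors and matrices are boldface, and $\mu_\y$ is the distribution of $\y$. We write $\langle A,B\rangle=\operatorname{tr}(A^\T B)$, $\|\cdot\|$ for the Euclidean norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, padded with zeros. Hausdorff and upper Minkowski dimension are $\dimH$ and $\udim$. For a subspace $Q$, the orthogonal projections onto $Q$ and $Q^\perp$ are $\Pi_Q$ and $\pi_Q$. The Jacobian of $G$ at $u$ is $G'(u)$. A number $\lambda\in(0,1)$ is fixed throughout, and logarithms and entropies are to the base $1/\lambda$. The half-open cube of the grid $\lambda^j\mathbb Z^M$ that contains $y\in\R^M$ is $[y]_j$, and $H_j(\y)=H([\y]_j)$.

\section{Matrices with self-similar factors}
We use the recovery framework of \cite{rsb}.

\begin{dfn}
A decoder is a Borel map $g:\R^k\to\R^{m\times n}$. Its error probability is $\Pr[g(\cA(\X))\ne\X]$. It is a H\"older decoder if $\|g(y)-g(y')\|\le C\|y-y'\|^\beta$ for some $C,\beta>0$ and all $y,y'$. An $\eps$-support set of a random vector is a bounded set that contains it with probability at least $1-\eps$.
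\end{dfn}

\begin{dfn}
A random vector $\y$ has exact dimension $\kappa$, written $\dim\y=\kappa$, if for $\mu_\y$-a.a.\ $y$
\[
\lim_{\delta\to0}\frac{\log\Pr[\|\y-y\|\le\delta]}{\log\delta}=\kappa .
\]
\end{dfn}

By \cite[Ch.~10]{falconer} and Egorov's theorem, this is equivalent to the following two properties taken together:
\begin{itemize}
\item[(a)] $\Pr[\y\in\cS]=0$ for every Borel set $\cS$ with $\dimH\cS<\kappa$;
\item[(b)] for every $\eps>0$, there is a compact $\eps$-support set $\cS$ of $\y$ with $\udim\,\cS\le\kappa$.
\end{itemize}
For bounded $\y$ it implies $H_j(\y)/j\to\kappa$ \cite{young}, so $\kappa$ is also the information dimension.

\begin{dfn}
A random vector $\y$ is $\lambda$-self-similar if $\y=\sum_{j\ge0}\lambda^j\boldsymbol\omega_j$, where the digits $\boldsymbol\omega_j$ are i.i.d.\ and take finitely many values. We write $\y^{(j)}=\sum_{i<j}\lambda^i\boldsymbol\omega_i$.
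\end{dfn}

Examples are numbers with i.i.d.\ digits in an integer base, and Bernoulli convolutions. No separation condition is imposed. Linear images of $\lambda$-self-similar vectors are $\lambda$-self-similar, and every such vector has an exact dimension \cite{fh}.

\begin{dfn}
We say that $\X=\X_1^\T\X_2$ has self-similar factors if $r\le\min\{m,n\}$, the $(m+n)r$ entries of $\X_1$ and $\X_2$ are independent, nonconstant, and $\lambda$-self-similar, and all entries of $\X_i$ have the same dimension $d_i$, $i=1,2$.
\end{dfn}

\section{Main results}
Our first result says that the smaller of the two bounds from \cite{rsb} is attained.

\begin{thm}\label{th:dim}
If $\X$ has self-similar factors, then it has exact dimension $D$, given by \eqref{eq:D}. In particular, for every $\eps\in(0,1)$, the least lower Minkowski dimension of an $\eps$-support set of $\X$ is $D$.
\end{thm}
\begin{proof}See Section~\ref{sec:entries}.\end{proof}

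The number $D$ is also the operational threshold.

\begin{thm}\label{th:conv}
Let $\X$ have self-similar factors and let $k<D$.
\begin{enumerate}
\item[(i)] For Lebesgue a.a.\ $A_1,\dots,A_k$, every decoder has error probability one. The same holds for $A_i=a_ib_i^\T$ and Lebesgue a.a.\ $a_i\in\R^m$, $b_i\in\R^n$.
\item[(ii)] For all $A_1,\dots,A_k$, every H\"older decoder has error probability one.
\end{enumerate}
\end{thm}
\begin{proof}See Section~\ref{sec:proofs}.\end{proof}

\begin{rem}
Both parts are sharp. For $k>D$ and a.a.\ rank-one $A_i$, there is a decoder with zero error probability, and there are H\"older decoders with arbitrarily small error probability \cite[Thms.~2.1, 2.2]{rksb}. Part (ii) does not follow from the value of the dimension, which excludes a $\beta$-H\"older decoder only for $k<\beta D$. We do not settle the case $k=D$, nor whether the H\"older condition can be dropped from (ii).
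\end{rem}

\begin{exa}
Take $m=n=100$, $r=50$, and entries with the middle-thirds Cantor distribution, so that $d_1=d_2=\ln2/\ln3$. The manifold has dimension $7500$, and the lower bound from the introduction is about $4732$. Since $D\approx6309.3$, exactly $6310$ generic measurements are needed.
\end{exa}

\begin{rem}
If $1/\lambda$ is an integer, the uniform distribution on an interval is $\lambda$-self-similar. Every distribution with a density is absolutely continuous with respect to a countable mixture of these. Properties (a) and (b) and the conclusions of Theorem~\ref{th:conv} survive both operations. So, for such $\lambda$, Theorems~\ref{th:dim} and~\ref{th:conv} also hold when a factor has independent Gaussian entries, with $d_i=1$.
\end{rem}

Theorem~\ref{th:dim} becomes false if the entries are only assumed to be i.i.d.\ and exact dimensional.

\begin{exa}
Let the entries be i.i.d.\ copies of $e^{\xi}$, where the binary digits of $\xi\in[0,1]$ are independent fair bits at the positions $i^2,\dots,i^2+i-1$, $i\ge1$, and zero elsewhere. Then $d_1=d_2=1/2$, and \eqref{eq:D} equals $(m+n)r/2$. Let $\mathcal C$ be the support of $\xi$. The sets $\mathcal C\pm\mathcal C$ have upper Minkowski dimension $1/2$, since the $i$th block of digits contributes at most $2^{i+1}$ values. Each of the $r$ rank-one terms of $\X$ has the form $(e^{\xi_i+\xi_j'})_{i,j}$. It is a Lipschitz function of the $m+n-1$ numbers $\xi_i+\xi_1'$, $i\ge1$, and $\xi_j'-\xi_1'$, $j\ge2$. Hence the support of $\X$ has dimension at most $(m+n-1)r/2$.
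\end{exa}

Behind Theorems~\ref{th:dim} and~\ref{th:conv} is the following formula. For a polynomial map $G:\R^N\to\R^M$ and a subspace $Q\subseteq\R^N$, set
\[
\rk_G(Q)=\max_{u\in\R^N}\rank\big(G'(u)\Pi_Q\big).
\]
This function is lower semicontinuous in $Q$.

\begin{thm}\label{th:poly}
Let $\w\in\R^N$ have independent, nonconstant, $\lambda$-self-similar entries, and let $G:\R^N\to\R^M$ be polynomial. Then $G(\w)$ has exact dimension
\begin{equation}\label{eq:kappa}
\kappa_G=\min_Q\big\{\rk_G(Q)+\dim(\pi_Q\w)\big\},
\end{equation}
where $Q$ ranges over all subspaces of $\R^N$.
\end{thm}
\begin{proof}See Section~\ref{sec:proofs}.\end{proof}

\begin{rem}
Each $Q$ gives a two-part description of $G(\w)$. One first specifies the coset $\w+Q$, and then $\rk_G(Q)$ real numbers that locate $G(\w)$ in the image of this coset. The theorem says that one of these descriptions is optimal. In particular, curved fibers of $G$ give no further saving.
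\end{rem}

\section{Entrywise measurements}\label{sec:entries}
We now evaluate \eqref{eq:kappa} for the entries $\X_\Omega$ of $\X$ at a nonempty set $\Omega$ of positions. Let $I_1$ and $I_2$ index the entries of $\X_1$ and $\X_2$, put $I=I_1\cup I_2$, and write $\w=(\X_1,\X_2)\in\R^I$. Define $F(U,V)=U^\T V$ and $F_\Omega(U,V)=(U^\T V)_\Omega$. For $B\subseteq I$, let $\R^B$ be the corresponding coordinate subspace, and set $\rk_\Omega(B)=\rk_{F_\Omega}(\R^B)$. Then $\rk_\Omega(I)$ is the rank of $\Omega$ in the usual completion matroid \cite{ktt}. We call $\Omega$ \emph{transitive} if the pairs of row and column permutations that preserve it act transitively on the rows and on the columns.

\begin{thm}\label{th:entries}
If $\X$ has self-similar factors, then $\X_\Omega$ has exact dimension $\min_{B\subseteq I}\phi(B)$, where
\[
\phi(B)=\rk_\Omega(B)+d_1|I_1\setminus B|+d_2|I_2\setminus B| .
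\]
If $\Omega$ is transitive, this equals $\min\{(d_1m+d_2n)r,\ \rk_\Omega(I)\}$.
\end{thm}

A minimum of this form appears in \cite{lm}, for linear images of product sets whose factors are generically rotated and rescaled.

\begin{proof}
The choice $Q=\R^B$ in \eqref{eq:kappa} gives the value $\phi(B)$. We show that no other subspace $Q$ does better. Give the coordinate $U_{li}$ the weight $\tau_l+\alpha_i$ and the coordinate $V_{lj}$ the weight $-\tau_l+\gamma_j$, with real parameters chosen so that all weights are distinct. For $t>0$, let $T_t$ multiply each coordinate by $t$ raised to its weight. The $(i,j)$ entry of $F\circ T_t$ is $t^{\alpha_i+\gamma_j}$ times that of $F$. Hence $\rk_{F_\Omega}(T_tQ)=\rk_{F_\Omega}(Q)$.

Order $I$ by increasing weight, and let $B$ be the set of pivots of an echelon basis of $Q$. Then $T_tQ\to\R^B$ as $t\to0$, so $\rk_{F_\Omega}(Q)\ge\rk_\Omega(B)$ by lower semicontinuity. Every nonzero vector in $Q$ has its first nonzero coordinate in $B$, so $\pi_Q$ is injective on $\R^{I\setminus B}$. Conditioning on $\w_B$ gives $H_j(\pi_Q\w)\ge H_j(\w_{I\setminus B})-O(1)$. The value of $Q$ in \eqref{eq:kappa} is therefore at least $\phi(B)$.

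At a generic point $u$, the columns of $F_\Omega'(u)$ indexed by $B$ have rank $\rk_\Omega(B)$ for all $B$ at once. Thus $\phi$ is submodular, and a union of minimizers is a minimizer. The largest minimizer is invariant under the symmetries of $\Omega$ and under simultaneous permutations of the rows of $U$ and $V$. For transitive $\Omega$, it must therefore be $\emptyset$, $I_1$, $I_2$, or $I$.

Every row now contains $|\Omega|/m$ positions, so $\rk_\Omega(I_1)=\min\{mr,|\Omega|\}$. If this equals $mr$, then $\phi(I_1)\ge\phi(\emptyset)$. If it equals $|\Omega|$, then $\phi(I_1)\ge\phi(I)$. The same applies to $I_2$, so the minimum is attained at $\emptyset$ or $I$.
\end{proof}

Theorem~\ref{th:dim} is the case in which $\Omega$ contains all positions, where $\rk_\Omega(I)=(m+n-r)r$. Its last assertion follows from (a) and (b), since the lower Minkowski dimension of a set is at least the Hausdorff dimension of its closure.

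\begin{cor}\label{cor:band}
Let $\X\in\R^{n\times n}$ have self-similar factors, and let $\Omega$ consist of $h\le n$ consecutive cyclic diagonals. Suppose that $h\ge(d_1+d_2)r+r^2/n$, or that $d_1+d_2\le1$ and $h\ge(d_1+d_2)r$, or that $h\ge\min\{2r,n\}$. Then, for Lebesgue a.a.\ $a,b\in\R^n$, there is a decoder that recovers $\X$ from $(\X_\Omega,a^\T\X b)$ with zero error probability.
\end{cor}
\begin{proof}
We first check that $\rk_\Omega(I)\ge D$. This rank increases with $h$, equals $(2n-r)r$ for $h=n$, and is at least $\rk_\Omega(I_1)=n\min\{r,h\}$. So it suffices to show that it is at least $hn-r^2$ for $h\le2r$.

After a cyclic shift of the columns, $\Omega$ contains a band $\{(i,j):-p\le j-i\le q\}$ with $p+q+1=h$, $0\le p<r$, and $0\le q\le r$. This band has at least $hn-r^2$ positions. Order the columns of $V$ and $U$ as $v_1,u_1,v_2,u_2,\dots$, and assign each band entry $u_i^\T v_j$ to the later of its two vectors. Each vector receives at most $r$ entries, and their gradients with respect to it are generically independent. The Jacobian of the band is thus block triangular with full row rank, as required.

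Since $\Omega$ is transitive, $\dim\X_\Omega=\dim\X=D$. Therefore
\[
H([\X]_j\mid\X_\Omega)\le H_j(\X)-H_j(\X_\Omega)=o(j).
\]
Let $\nu_y$ be the distribution of $\X$ given $\X_\Omega=y$. By Fatou's lemma, for a.a.\ $y$ we have $\liminf_j-\frac1j\log\nu_y([X]_j)=0$ for $\nu_y$-a.a.\ $X$. Hence $\nu_y$ is carried by a set of Hausdorff dimension zero \cite[Ch.~10]{falconer}. By \cite[Thm.~2.1(ii)]{rksb}, a random matrix carried by a Borel set of Hausdorff dimension less than one is determined almost surely by $a^\T\X b$, for a.a.\ $(a,b)$.

Finally, the minimum mean-square error of estimating $\X\sim\nu_y$ from $a^\T\X b$ is Borel in $(y,a,b)$, being an infimum over countably many continuous estimators. By Fubini's theorem, for a.a.\ $(a,b)$ it vanishes for a.a.\ $y$. The conditional mean of $\X$ is then the required decoder.
\end{proof}

\begin{exa}
Let $r=10$ and $n\ge10$, and let the entries of the factors have i.i.d.\ hexadecimal digits, uniform on $\{0,1\}$. Then $d_1=d_2=1/4$ and $D=5n$. Five entries per row and one further measurement recover this matrix of rank ten. By Theorem~\ref{th:conv}, $5n-1$ generic measurements fail with probability one.
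\end{exa}

\section{Proofs of Theorems \ref{th:conv} and \ref{th:poly}}\label{sec:proofs}
In this section $\w$ and $G$ are as in Theorem~\ref{th:poly}. Implied constants may depend on $\lambda$, on $G$, and on the digit distribution. We repeatedly use the following fact. If $\y$ lies within $O(\lambda^j)$ of a function of a discrete random variable $\Gamma$, then $H([\y]_j\mid\Gamma)=O(1)$. In particular, translations and perturbations of size $O(\lambda^j)$ change $H_j$ by $O(1)$.

\emph{Proof of Theorem \ref{th:poly}}:
By Lemma~\ref{lem:lsc} below, $\dim(\pi_Q\w)$ is lower semicontinuous in $Q$, so the minimum in \eqref{eq:kappa} is attained. We verify (a) and (b).

For (a), let $\dimH\cS<\kappa_G-\eps$. For every $t_0$, we can cover $\cS$ by balls with radii $\lambda^t$, $t\ge t_0$, using at most $\lambda^{-t(\kappa_G-\eps)}$ balls of radius $\lambda^t$. Lemma~\ref{lem:cover} below, with $j=0$, gives
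\[
\Pr[G(\w)\in\cS]\le\eps+\sum_{t\ge t_0}Ce^{-ct}.
\]
Let $t_0\to\infty$ and then $\eps\to0$.

For (b), let $Q$ attain the minimum and put $\rho=\rk_G(Q)$. The open set $\mathcal O$ on which $G'(u)\Pi_Q$ has rank $\rho$ contains $\w$ almost surely, by Lemma~\ref{lem:small} below. On $\mathcal O$, the map $u\mapsto(\pi_Qu,G(u))$ has constant rank $\dim Q^\perp+\rho$. By the constant rank theorem, $G(u)$ is there locally a smooth function of $\pi_Qu$ and of $\rho$ components of $G(u)$. Choose a compact $\eps/2$-support set $\mathcal K\subseteq\mathcal O$ of $\w$, and a compact $\eps/2$-support set $\mathcal T$ of $\pi_Q\w$ with $\udim\,\mathcal T\le\dim(\pi_Q\w)$. Then $G(\mathcal K\cap\pi_Q^{-1}\mathcal T)$ is a compact $\eps$-support set of $G(\w)$. It is covered by finitely many Lipschitz images of bounded subsets of $\mathcal T\times\R^\rho$, so its upper Minkowski dimension is at most $\kappa_G$.\qed

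\emph{Proof of Theorem \ref{th:conv}(i)}:
We adapt the energy argument behind the classical slicing theorems \cite[Ch.~10]{mattila}. Fix $\eps>0$ and $s\in(k,D)$. By Theorem~\ref{th:dim} and Egorov's theorem, $\mu_\X$ has a restriction $\nu$ of mass at least $1-\eps$ that gives mass $O(\delta^s)$ to every ball of radius $\delta$. With $Z=X-X'$, it follows that $\|Z\|^{-k}\in L^p(\nu\times\nu)$ for some $p>1$.

Consider rank-one measurements with $m,n\ge2$, and take the $a_i,b_i$ independent and standard Gaussian. For $\xi\in\R$ and $0<\tau<1$,
\begin{align*}
\E e^{\mathrm i\xi\langle A_1,Z\rangle}&=\prod_l(1+\xi^2\sigma_l(Z)^2)^{-1/2}\\
&\le(1+\xi^2\sigma_1(Z)^2)^{-1/2}\,|\xi\sigma_2(Z)|^{-\tau}.
\end{align*}
The integral of the last expression over $\xi$ is a constant times $\sigma_1(Z)^{\tau-1}\sigma_2(Z)^{-\tau}$. As $Z$ is bounded, we get
\begin{equation}\label{eq:kernel}
\int_{\R^k}\E e^{\mathrm i\xi^\T\cA(Z)}\,d\xi\le CK(Z),
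\end{equation}
with a nonnegative integrand and $K(Z)=\|Z\|^{-k}\sigma_2(Z)^{-k\tau}$.

The leading $2\times2$ minor of $Z=F(u)-F(u')$ is a nonzero polynomial in $(u,u')$, as one sees by taking $F(u)=e_1e_1^\T$ and $F(u')=e_2e_2^\T$. Its modulus is at most $\sigma_1(Z)\sigma_2(Z)$. Lemma~\ref{lem:small}, applied to two independent copies of $\w$, shows that some negative power of $\sigma_2(Z)$ is integrable. By H\"older's inequality, $K\in L^1(\nu\times\nu)$ for small $\tau$.

For $A_i$ with i.i.d.\ standard Gaussian entries, the characteristic function is $e^{-\xi^2\|Z\|^2/2}$, and \eqref{eq:kernel} holds with $K(Z)=\|Z\|^{-k}$. The result for general $A_i$ also covers rank-one measurements when $\min\{m,n\}=1$.

Let $\nu_R$ be the restriction of $\nu$ to a grid cube $R$ of side $\lambda^j$, let $\cA\nu_R$ be its image under $\cA$, and set
\[
S_j=\sum_R\int_{\R^k}|\widehat{\cA\nu_R}(\xi)|^2\,d\xi .
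\]
By \eqref{eq:kernel}, $\E S_j$ is at most a constant times the integral of $K$ over the pairs with $\|Z\|\le\sqrt{mn}\,\lambda^j$. This tends to zero, since $\nu$ has no atoms. Hence $\liminf_jS_j=0$ for a.a.\ $\cA$.

Fix such an $\cA$. Whenever $S_j<\infty$, the measures $\cA\nu_R$ have densities $f_R\in L^2$, supported in a ball that does not depend on $j$. For every decoder $g$,
\begin{align*}
\nu\{X:g(\cA(X))=X\}&\le\sum_R\int_{g^{-1}(R)}f_R\\
&\le\int\Big(\sum_Rf_R^2\Big)^{1/2}\le C_\cA\sqrt{S_j},
\end{align*}
by the Cauchy--Schwarz inequality and Plancherel's theorem. So the left side is zero, and $g$ succeeds with probability at most $\eps$. Let $\eps\to0$ along a sequence.\qed

\emph{Proof of Theorem \ref{th:conv}(ii)}:
Put $\w=(\X_1,\X_2)$, $G=\cA\circ F$, and $\kappa=\kappa_G$. Then $\kappa\le k<D=\kappa_F$. Let $g$ be $\beta$-H\"older. Fix an integer $p\ge\max\{2,1/\beta\}$ and $\eps>0$ with $\kappa+2p\eps<D$.

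By Theorem~\ref{th:poly}, for large $j$ an $\eps$-support set of $G(\w)$ can be covered by at most $\lambda^{-pj(\kappa+\eps)}$ balls of radius $\lambda^{pj}$. Label each ball by the value of $g$ at its center. If decoding succeeds and $G(\w)$ lies in one of the balls, then its label is within $C_0\lambda^j$ of $F(\w^{(j)})$, where $C_0$ does not depend on $j$. Call $X\in\R^{m\times n}$ \emph{heavy} if more than $\lambda^{-(p-1)j(\kappa-\eps)}$ balls have labels within $C_0\lambda^j$ of $X$.

Given the first $j$ digits of $\w$, the point $F(\w^{(j)})$ is fixed. If it is not heavy, Lemma~\ref{lem:cover} with $t=(p-1)j$ applies to the union of the balls with labels near it. Hence the probability that decoding succeeds, $G(\w)$ is covered, and $F(\w^{(j)})$ is not heavy is at most $\eps+o(1)$.

A $3C_0\lambda^j$-separated set of heavy points has at most
\[
\lambda^{-pj(\kappa+\eps)+(p-1)j(\kappa-\eps)}=\lambda^{-j(\kappa+(2p-1)\eps)}
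\]
elements, since no ball is counted twice. Note that $\kappa+(2p-1)\eps<D-\eps$. So, for large $j$, if $F(\w^{(j)})$ is heavy, then $F(\w)$ lies in a deterministic union of at most $\lambda^{-j(D-\eps)}$ balls of radius $\lambda^j$. By Lemma~\ref{lem:cover} for $F$, this has probability at most $\eps+o(1)$. Letting $j\to\infty$, we see that $g$ succeeds with probability at most $3\eps$, and $\eps$ can be taken arbitrarily small.\qed

The first lemma is a quantitative form of the local entropy averages argument of \cite{hs}.

\begin{lem}\label{lem:cover}
For every $\eps>0$, there are a Borel set $\cU$ with $\Pr[\w\in\cU]\ge1-\eps$ and constants $C,c>0$ with the following property. For all integers $j\ge0$ and $t\ge1$, all values of the first $j$ digits, and every union $\cS$ of at most $\lambda^{-t(\kappa_G-\eps)}$ balls of radius $\lambda^{j+t}$,
\[
\Pr[G(\w)\in\cS,\ \w\in\cU\mid\boldsymbol\omega_0,\dots,\boldsymbol\omega_{j-1}]\le Ce^{-ct}.
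\]
\end{lem}
\begin{proof}
Write $\kappa=\kappa_G$. Let $\cU$ be the set of $u$ in the support of $\w$ with $H_L(G'(u)\w)\ge L(\kappa-\eps/4)$. By Lemma~\ref{lem:linear} below, $\Pr[\w\in\cU]\ge1-\eps$ for all large $L$. From now on we condition on the first $j$ digits. Put $j_i=j+iL$ and $\Gamma_i=[G(\w^{(j_i)})]_{j_i}$, and let $\mathcal F_i$ be generated by the first $j_i$ digits.

We have $\w^{(j_{i+1})}=\w^{(j_i)}+\lambda^{j_i}\z$, where $\z$ is a copy of $\w^{(L)}$ independent of $\mathcal F_i$. Let $i\ge1$, and suppose that the first $j_i$ digits can be continued to an expansion of some $u\in\cU$. Taylor's formula gives
\[
G(\w^{(j_{i+1})})=G(\w^{(j_i)})+\lambda^{j_i}G'(u)\z+O(\lambda^{2j_i}),
\]
and $2j_i\ge j_{i+1}$. Given these digits, the entropy of $\Gamma_{i+1}$ is therefore at least $L(\kappa-\eps/4)-C_0$, with $C_0$ independent of $L$.

Put $s=\lfloor t/L\rfloor$; we may assume $s\ge2$. If $G(\w)$ lies in a given ball of radius $\lambda^{j+t}$, then each of $\Gamma_2,\dots,\Gamma_s$ has at most $C_1$ possible values, with $C_1$ independent of $L$. We fix $L$ so large that also $C_0\le L\eps/8$ and $\log C_1\le L\eps/4$.

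Let $p_i(\gamma)=\Pr[\Gamma_{i+1}=\gamma\mid\mathcal F_i]$ and
\[
\Sigma=-\sum_{i=1}^{s-1}\log p_i(\Gamma_{i+1}),\qquad \Theta=(s-1)L(\kappa-\eps/2).
\]
The $i$th summand is $\mathcal F_{i+1}$-measurable. It is $O(L)$, because $p_i(\Gamma_{i+1})$ is at least the probability of a block of $L$ digits. Its conditional mean given $\mathcal F_i$ is the entropy estimated above. Azuma's inequality therefore gives $\Pr[\Sigma<\Theta,\ \w\in\cU]\le e^{-c'(s-1)}$ for some $c'>0$.

For fixed cubes $\gamma_2,\dots,\gamma_s$, successive conditioning gives
\[
\E\prod_{i=1}^{s-1}\frac{\mathbf 1\{\Gamma_{i+1}=\gamma_{i+1}\}}{p_i(\gamma_{i+1})}\le1,
\]
where $0/0=0$. So the probability that $\Sigma\ge\Theta$ and $(\Gamma_2,\dots,\Gamma_s)=(\gamma_2,\dots,\gamma_s)$ is at most $\lambda^\Theta$. Summing over the balls and the possible cubes,
\begin{align*}
\Pr[G(\w)\in\cS,\ \Sigma\ge\Theta]&\le\lambda^{-t(\kappa-\eps)}C_1^s\lambda^\Theta\\
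&=O_L(\lambda^{t\eps/4}).\qedhere
\end{align*}
\end{proof}

The next lemma is the central step. As in \cite{hochman}, we exclude superexponentially close coincidences for typical parameters. The coincidences that cannot be excluded will span the subspace $Q$ in \eqref{eq:kappa}.

\begin{lem}\label{lem:linear}
For $\mu_\w$-a.a.\ $u$, we have $\dim(G'(u)\w)\ge\kappa_G$.
\end{lem}
\begin{proof}
Fix $\eps>0$. We claim that there are constants $C,c,j_0>0$ and, for every subspace $Q$, an integer $\rho(Q)\ge0$ such that
\begin{equation}\label{eq:unif1}
\rho(Q)+H_j(\pi_Q\w)/j\ge\kappa_G-\eps,\qquad j\ge j_0,
\end{equation}
and, if $\rho(Q)\ge1$,
\begin{equation}\label{eq:unif2}
\mu_\w\{u:\sigma_{\rho(Q)}(G'(u)\Pi_Q)\le\delta\}\le C\delta^c,\qquad\delta>0.
\end{equation}
By compactness of the Grassmannians, it suffices to prove this for $Q$ near a fixed $Q_0$. There we take $\rho(Q)=\rho:=\rk_G(Q_0)$. Then \eqref{eq:unif1} follows from Lemma~\ref{lem:lsc} and \eqref{eq:kappa}. The sum of the squares of the $\rho\times\rho$ minors of $G'(u)\Pi_Q$ is a polynomial in $u$ of bounded degree. It is nonzero for $Q=Q_0$, and its coefficients are continuous in $Q$. On the support of $\w$, it is $O(\sigma_\rho(G'(u)\Pi_Q)^2)$. So \eqref{eq:unif2} follows from Lemma~\ref{lem:small}.

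Let the digits of $\w$ take $b$ values. The family $\mathcal Q_j$ of subspaces spanned by differences of values of $\w^{(j)}$ has at most $b^{2Nj}$ members. Choose an integer $a\ge1$ with $b^{2N}\lambda^{ca}<1$. By \eqref{eq:unif2} and the Borel--Cantelli lemma, for $\mu_\w$-a.a.\ $u$ and all large $j$,
\begin{equation}\label{eq:dioph}
\sigma_{\rho(Q)}(G'(u)\Pi_Q)>\lambda^{aj}
\end{equation}
holds for every $Q\in\mathcal Q_j$ with $\rho(Q)\ge1$.

Fix such a $u$ and put $J=G'(u)$. Let $W$ be the subspace that Lemma~\ref{lem:hochman} provides for $\y=J\w$. Set $q=a+N+1$ and $\Gamma=[\pi_WJ\w^{(j)}]_{qj}$. Let $\Delta$ be the set of differences of two values of $\w^{(j)}$ that give the same $\Gamma$. Then $\|\pi_WJz\|=O(\lambda^{qj})$ for all $z\in\Delta$.

Choose $z_1,z_2,\dots\in\Delta$, each at distance more than $\lambda^j$ from the span of its predecessors, for as long as possible. Let $Q\in\mathcal Q_j$ be their span. If $Q\ne\{0\}$, the singular values of the matrix $(z_1,z_2,\dots)$ are $O(1)$ and their product exceeds $\lambda^{Nj}$. The smallest one is thus at least a constant times $\lambda^{Nj}$. In all cases,
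\[
\|\pi_WJ\Pi_Q\|=O(\lambda^{(q-N)j})=O(\lambda^{(a+1)j}).
\]
Since $J\Pi_Q-\pi_WJ\Pi_Q$ has rank at most $\dim W$, we get $\sigma_{\dim W+1}(J\Pi_Q)<\lambda^{aj}$ for large $j$. By \eqref{eq:dioph}, $\rho(Q)\le\dim W$.

Every element of $\Delta$ is within $\lambda^j$ of $Q$. So $\Gamma$ determines $\pi_Q\w$ up to $O(\lambda^j)$, and \eqref{eq:unif1} gives
\begin{align*}
H(\Gamma)&\ge H_j(\pi_Q\w)-O(1)\\
&\ge j(\kappa_G-\eps-\dim W)-O(1).
\end{align*}
Lemma~\ref{lem:hochman} now yields $\dim(J\w)\ge\kappa_G-\eps$. Let $\eps\to0$ along a sequence.
\end{proof}

\begin{lem}\label{lem:hochman}
For every $\lambda$-self-similar $\y\in\R^M$, there is a subspace $W$ such that, for all integers $q\ge1$,
\[
\dim\y\ge\dim W+\limsup_{j\to\infty}H_{qj}(\pi_W\y^{(j)})/j .
\]
\end{lem}
\begin{proof}
We use Hochman's theorem \cite[Thm.~1.5]{hochman}. Applied to a nonconstant $\lambda$-self-similar $\z$ within the affine hull of its support, it says that at least one of the following holds:
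\begin{enumerate}
\item $\dim\z$ equals the entropy of one digit of $\z$;
\item $H_{qj}(\z^{(j)})/j\to\dim\z$ for every $q\ge1$;
\item for some nonzero subspace $V$ parallel to the hull, possibly of the same dimension as the hull, the conditional distributions of $\z$ given $\pi_V\z$ have lower Hausdorff dimension $\dim V$ almost surely.
\end{enumerate}
Choose $W$ of maximal dimension subject to $\dim\y\ge\dim W+\dim(\pi_W\y)$; the zero subspace qualifies. Put $\z=\pi_W\y$. If $\z$ is constant, or in cases 1) and 2), we have $\limsup_j H_{qj}(\z^{(j)})/j\le\dim\z$ and are done. In case 3), $V\subseteq W^\perp$. The inequality
\[
H_j(\z)\ge H_j(\pi_V\z)+H([\z]_j\mid\pi_V\z)-O(1)
\]
and Fatou's lemma give $\dim\z\ge\dim(\pi_V\z)+\dim V$. Since $\pi_V\z=\pi_{W\oplus V}\y$, this contradicts the maximality of $W$.
\end{proof}

The last two lemmas are standard (for the first, compare \cite{hs}). We prove them in the uniform form used above.

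\begin{lem}\label{lem:lsc}
For every subspace $Q_0$ and $\eps>0$, there is a $j_0$ such that $H_j(\pi_Q\w)/j\ge\dim(\pi_{Q_0}\w)-\eps$ for all $j\ge j_0$ and all $Q$ in a neighborhood of $Q_0$.
\end{lem}
\begin{proof}
Let $\y=\pi_Q\w$. Given either $[\y]_{l+i}$ or the first $l$ digits, $[\y]_l$ has $O(1)$ possible values. Hence, uniformly in $Q$,
\begin{align*}
H_{l+i}(\y)&\ge H_l(\y)+H([\y]_{l+i}\mid\boldsymbol\omega_0,\dots,\boldsymbol\omega_{l-1})-O(1)\\
&\ge H_l(\y)+H_i(\y)-O(1).
\end{align*}
If $\|\pi_Q-\pi_{Q_0}\|\le\lambda^i$, then $H_i(\y)\ge H_i(\pi_{Q_0}\w)-O(1)$. Iterating gives $H_j(\y)\ge\lfloor j/i\rfloor(H_i(\pi_{Q_0}\w)-O(1))$. Choose first $i$ and then $j_0$ large.
\end{proof}

\begin{lem}\label{lem:small}
For every $\ell\ge1$, there are $C,c>0$ such that $\Pr[|P(\w)|\le\delta]\le C\delta^c$ for all $\delta>0$ and all polynomials $P$ of degree at most $\ell$ that have a coefficient of modulus at least one.
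\end{lem}
\begin{proof}
First let $N=1$. Fix a large integer $p$ and condition on the digits whose index is not divisible by $p$. Two expansions that first differ at index $pi$ then have values at least $c_0\lambda^{pi}$ apart, for some $c_0>0$. An interval shorter than this determines $i+1$ of the remaining digits. As the digits are nonconstant, intervals of length $\eta$ have probability $O(\eta^{c_1})$ for some $c_1>0$. By Lagrange interpolation, the part of $\{|P|\le\delta\}$ in the support of $\w$ contains no $\ell+1$ points at mutual distance $C'\delta^{1/\ell}$ or more, if $C'$ is large. It is thus covered by $\ell$ intervals of length $O(\delta^{1/\ell})$, which proves the claim.

For $N>1$, write $P(u)=\sum_iP_i(u_2,\dots,u_N)u_1^i$. Some $P_i$ has a coefficient of modulus at least one. By induction, its value has modulus at least $\sqrt\delta$, except with probability $O(\delta^{c/2})$. Outside this event, apply the case $N=1$ to $P/\sqrt\delta$ in the independent variable $u_1$.
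\end{proof}

\end{document}
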